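\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\given}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\drec}{d_{\mathrm{rec}}}
\newcommand{\ddet}{d_{\mathrm{det}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tree}{tree}
\DeclareMathOperator{\draw}{draw}
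\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Reconstruction on Trees Locates the Information-Theoretic Threshold\\ of Sparse Block Models within a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communities of a sparse stochastic block model cannot be detected when the associated broadcast process on a tree has nonreconstruction. In this paper we prove a converse. For every block model with a fixed number of communities and constant average degree, reconstruction on the tree of degree $d$ implies that detection is information-theoretically possible at every degree above $2d$. Thus the detection threshold always lies between the reconstruction threshold and twice that threshold, and neither constant can be improved. We assume no symmetry, balance or convexity, and edge probabilities may vanish.

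The converse also holds for accuracy. Given a bounded number of revealed labels, a graph of degree above $2d$ predicts a label as well as the tree of degree $d$ does from all of its distant labels, up to an arbitrarily small error. For planted factor models of arity $k$, both results hold with $k$ in place of $2$, and this constant is again optimal. Our estimators are not computationally efficient.

The proof orients the edges and shows that what the distant labels contribute along outgoing edges can be compressed to $o(n)$ bits of advice. It then shows that a slightly larger graph makes such advice unnecessary.
\end{abstract}

\section{Introduction}
In this paper we compare two inference problems. The first is to find the communities of a sparse random graph. The second is to guess the label at the root of its local limit, which is a random tree, from the labels far from the root. Throughout, $q\geq 2$ is fixed and $\pi$ is a probability vector on $[q]=\{1,\dots,q\}$ with positive entries.

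\begin{defn}\label{def:SBM}
(\textit{The block model}) Let $\psi$ be a symmetric $q\times q$ matrix with nonnegative entries and $\sum_{i,j}\pi_i\pi_j\psi(i,j)=1$. In the block model of degree $d>0$, the vertices $v\in[n]$ receive independent labels $\sig_v\sim\pi$. Given the labels, each pair $\{u,v\}$ is an edge of $G$ independently with probability $d\psi(\sig_u,\sig_v)/n$. The model is called \textit{symmetric} if $\pi$ is uniform and $\psi(i,j)=1-\la+q\la\one(i=j)$ for some $\la\in[-\frac1{q-1},1]$.
\end{defn}

\begin{defn}\label{def:detection}
(\textit{Detection}) Detection is possible at degree $d$ if some estimator, possibly randomized and of unrestricted running time, maps $G$ to a set $U\subset[n]$ with
\begin{equation}\label{eq:detection}
\limsup_{n\to\infty}\frac1n\,\E\max_{i\in[q]}\Big|\,|\{v\in U:\sig_v=i\}|-\pi_i|U|\,\Big|>0.
\end{equation}
\end{defn}

Detection is also known as weak recovery. For uniform $\pi$ it is equivalent to labeling a fraction $\frac1q+\eps$ of the vertices correctly in expectation, up to a permutation of the labels, which is the definition used in \cite{MSS22}. In one direction, give one label to $U$ and another to its complement. In the other, take $U$ to be a level set of the labeling.

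\begin{defn}\label{def:tree}
(\textit{Reconstruction}) In the tree of degree $d$, the root $\rho$ has a label $\sig_\rho\sim\pi$. A vertex with label $i$ has, independently for each $j$, a $\mathsf{Poi}(d\psi(i,j)\pi_j)$ number of children with label $j$. Let $T$ be the tree without its labels, and let $\sig(r)$ be the labels at depth $r$. The posteriors
\[
h^r=\P\big(\sig_\rho=\cdot\given T,\sig(r)\big)
\]
form a backward martingale and converge almost surely to a limit $h$. There is \textit{reconstruction} at degree $d$ if $\P(h\neq\pi)>0$.
\end{defn}

When all communities have the same expected degree, this is the usual broadcast process on a $\mathsf{Poi}(d)$ Galton-Watson tree. For fixed $\pi$ and $\psi$ we write
\[
\drec=\inf\{d:\text{there is reconstruction at }d\},\qquad \ddet=\inf\{d:\text{detection is possible at }d\},
\]
with $\inf\emptyset=\infty$.

The two problems have been studied together since the predictions of Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ11}. One implication is well understood: nonreconstruction rules out detection, so that $\drec\leq\ddet$. This was proved for two symmetric communities in \cite{MNS15}, and for the symmetric model with any $q$ by Mossel, Sly and Sohn \cite[Theorem 2.1]{MSS22}. See \cite{GP23b} for hypergraphs. In the symmetric model, detection is possible above the Kesten-Stigum (KS) bound $d\la^2=1$ \cite{Mas14,MNS18,AS18}, so the two thresholds coincide whenever the KS bound is tight on the tree. This determines $\ddet$ for $q=2$ \cite{EKPS00,MNS15}, for $q=3,4$ at large degree \cite{MSS22}, and for $q=3$ at every degree \cite{OAI26a}. The ferromagnetic four-state tree is treated at every degree in \cite{OAI26b}.

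Much less is known in the opposite direction. For $q\geq5$ there is reconstruction below the KS bound \cite{Sly11,MSS22}, and \cite{MSS22} presents this as evidence that detection is possible below the bound as well. However, reconstruction does not imply detection at the same degree. For planted colorings, reconstruction occurs by degree $(1+o(1))q\log q$ \cite{MP03}, while detection requires degree $(2-o(1))q\log q$ \cite{BMNN16}. In statistical physics the two thresholds are the clustering and condensation transitions \cite{KMRSZ07,RSZ19}. The observer on the tree is handed the true labels on a large sphere, and the observer of the graph has nothing comparable. It is not clear in advance how much this gift can be worth.

\begin{question}\label{question}
Does reconstruction imply detection once the degree is multiplied by a constant that does not depend on the model?
\end{question}

The known conditions for detection do not answer this question. The KS bound can exceed $\ddet$ by an arbitrarily large factor. The counting arguments of \cite{BMNN16,AS18} work with entire labelings and do not use reconstruction. The variational formula of \cite{CKPZ18} is exact, but it requires a convexity hypothesis that fails for assortative models, and it is an optimization over distributions. To our knowledge, no general upper bound on $\ddet$ in terms of $\drec$ was known.

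\subsection{Main results for the block model}

Our first result answers Question \ref{question}.

\begin{thm}\label{thm:threshold}
Fix any $\pi$ and $\psi$ as in Definition \ref{def:SBM}. If there is reconstruction at degree $d$, then detection is possible at every degree $D>2d$, and \eqref{eq:detection} holds with $\liminf$ in place of $\limsup$. Moreover,
\[
\drec\leq\ddet\leq2\drec.
\]
\end{thm}

We note three consequences.
\begin{itemize}
\item In the symmetric model, reconstruction at a point with $d\la^2<\frac12$ implies that detection is information-theoretically possible below the KS bound.
\item In the symmetric model with $-\frac1{q-1}<\la<0$, \cite{CKPZ18} identifies $\ddet$ with the condensation threshold of the Potts antiferromagnet. Hence condensation occurs by degree $2\drec$, for every $q$ and every positive temperature.
\item Impossibility results now pass from graphs to trees. If detection is impossible at degree $D$, for instance by a second moment computation, then there is nonreconstruction at every degree below $D/2$.
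\end{itemize}

Theorem \ref{thm:threshold} follows from a comparison that applies at all degrees. A \textit{score} is a function $f:[q]\times\cZ\to\R$, where $\cZ$ is a finite set of decisions. For a random label $\sig$ and an observation $O$, the best expected score is
\[
\val_f(\sig\given O)=\E\max_{z\in\cZ}\sum_{i=1}^q f(i,z)\P(\sig=i\given O).
\]
For example, $f(i,z)=\one(i=z)$ gives the best probability of guessing the label. On the tree of degree $d$, let
\[
\tree_f(d)=\lim_{r\to\infty}\val_f\big(\sig_\rho\given T,\sig(r)\big).
\]

\begin{thm}\label{thm:accuracy}
Fix $\pi$, $\psi$, a score $f$ and degrees $D>2d>0$. Let $G$ be the block model of degree $D$. For every $\eps>0$ there is a constant $L$ such that
\begin{equation}\label{eq:sandwich}
\tree_f(d)-\eps\leq\liminf_{n\to\infty}\val_f(\sig_n\given G,\sig_1,\dots,\sig_L)\leq\limsup_{n\to\infty}\val_f(\sig_n\given G,\sig_1,\dots,\sig_L)\leq\tree_f(D).
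\end{equation}
\end{thm}

In words, being told all the distant labels is worth at most a doubling of the degree. Some revealed labels are needed in \eqref{eq:sandwich}, since in the symmetric model $\sig_n$ is independent of $G$. The upper bound is the familiar direction, and the lower bound is new. The optimal accuracy is known exactly for two symmetric communities \cite{MNS16,YP22}, and for more communities under assumptions that include a large signal-to-noise ratio \cite{CS21,GP23a}. Those results start from an estimator that works above the KS bound. Theorem \ref{thm:accuracy} applies below that bound as well.

\subsection{Main results for planted factor models}

We prove both theorems in a setting that also contains labeled and hypergraph block models and planted constraint satisfaction problems; compare \cite{CKPZ18,MSS24}.

\begin{defn}\label{def:factor}
(\textit{The planted factor model}) Fix an arity $k\geq2$, a finite set $\cA$ of types, and weights $\psi_a:[q]^k\to[0,\infty)$ for $a\in\cA$. We normalize them so that $\sum_a\psi_a$ has mean $1$ under $\pi^{\otimes k}$. The labels $\sig_v\sim\pi$ are independent. Given the labels, the model $G^+$ of degree $d$ contains, independently for each $a\in\cA$ and $(v_1,\dots,v_k)\in[n]^k$, a Poisson number of clauses $(a,v_1,\dots,v_k)$ with mean
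\[
\frac{d}{k}\cdot\frac{\psi_a(\sig_{v_1},\dots,\sig_{v_k})}{n^{k-1}}.
\]
The observed graph $G$ is obtained from $G^+$ by deleting every clause that repeats a vertex or has the same vertex set as another clause.
\end{defn}

To describe the tree, let $\cB=\cA\times[k]$. For $b=(a,j)\in\cB$, $i\in[q]$ and $s\in[q]^{k-1}$, put
\begin{equation}\label{eq:phi}
\phi_b(i,s)=\frac1k\psi_a(s_1,\dots,s_{j-1},i,s_j,\dots,s_{k-1}),\qquad \pi(s)=\prod_{l=1}^{k-1}\pi_{s_l},\qquad\beta_i=\sum_{b,s}\phi_b(i,s)\pi(s).
\end{equation}
In the tree of degree $d$, a vertex with label $i$ has, independently for each $(b,s)$, a $\mathsf{Poi}(d\phi_b(i,s)\pi(s))$ number of \textit{branches} of type $b$ whose $k-1$ ordered children have labels $s$. The branches of a vertex are listed in uniformly random order, and their types are part of $T$. Detection, reconstruction, $\drec$, $\ddet$ and $\tree_f$ are defined as before.

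\begin{thm}\label{thm:factor}
Fix a planted factor model of arity $k$ and degrees $D>kd>0$. Let $G$ have degree $D$.
\begin{enumerate}[label=(\alph*)]
\item For every score $f$ and every $\eps>0$, there is a constant $L$ such that \eqref{eq:sandwich} holds.
\item If there is reconstruction at degree $d$, then detection is possible at degree $D$, with $\liminf$ in \eqref{eq:detection}. Moreover, $\drec\leq\ddet\leq k\,\drec$.
\end{enumerate}
\end{thm}

The lower bound $\drec\leq\ddet$ is an equality for two symmetric communities. The upper bounds cannot be improved either.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[label=(\alph*)]
\item In the symmetric block model with $\la=-\frac1{q-1}$, we have $\ddet/\drec\to2$ as $q\to\infty$.
\item For every $k\geq2$, there is a sequence of planted factor models of arity $k$ along which $\ddet/\drec\to k$.
\end{enumerate}
\end{thm}

Part (a) combines Theorem \ref{thm:threshold} with the known estimates for colorings mentioned above. It says that the factor of two familiar from that example is the worst case over all block models.

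{\em Open Problems.} Our results say nothing about efficient algorithms, and they do not locate $\ddet$ inside the interval $[\drec,2\drec]$. We mention three further questions.
\begin{itemize}
\item What is the largest value of $\ddet/\drec$ among block models with a given number of communities?
\item Does Theorem \ref{thm:threshold} hold for continuous labels, as in sparse graphon models? We use the finiteness of $[q]$ to reveal a few labels at a small cost in entropy.
\item What is the analogue for block models with a prescribed degree sequence?
\end{itemize}

\section{Proof overview}
In this section we state the steps in the proof of the lower bound in \eqref{eq:sandwich}. We first reduce the block model to the factor model.

\begin{proof}[Proof of Theorems \ref{thm:threshold} and \ref{thm:accuracy}]
Apply Theorem \ref{thm:factor} with $k=2$ and the single weight $\psi$. The order of the two vertices in a clause, and the type of a branch, are fair coins that carry no information. Given the labels, the pair $\{u,v\}$ is an edge of $G$ with probability $pe^{-p}$, where $p=D\psi(\sig_u,\sig_v)/n$, independently of other pairs. The squared Hellinger distance between Bernoulli variables with means $p$ and $pe^{-p}$ is $O(p^3)$, and its sum over all pairs is $O(1/n)$. So the laws of $(\sig,G)$ in Definitions \ref{def:SBM} and \ref{def:factor} are $o(1)$ apart in total variation.
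\end{proof}

From now on we fix a factor model and a degree $d>0$. Take $G^+$ of degree $kd$, and let every clause choose one of its $k$ positions at random as its \textit{head}. If we explore from a vertex using only the clauses that it heads, and continue in the same way, we see the tree of degree $d$. Running belief propagation on these trees from the true distant labels attaches a message to every vertex. The message of a vertex is a function of the messages of its children.

The point of the orientation is that each clause enters only one of these $n$ equations. The equations are therefore independent given the labels, and we will see that they have very few solutions. An observer who knows the graph needs very little advice to identify the right solution. To make this precise, we need messages that take finitely many values, a count of solutions, and a way to dispense with the advice.

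\subsection{Self-consistent messages on the tree}
A \textit{channel} $V=(V_i)_{i\in[q]}$ is a family of probability measures on a standard Borel space. We write $V\succeq V'$ if $V'$ is obtained from $V$ by applying a Markov kernel that does not depend on the input $i$. Let $W$ be the channel for which $W_i$ is the conditional law of $h$ given $\sig_\rho=i$, on the tree of degree $d$. By bounded convergence, $\tree_f(d)=\val_f(\sig_\rho\given h)$.

Attach to each vertex $v$ of the tree two independent uniform marks $\omega_v,\omega'_v\in[0,1]$. A \textit{vertex function} $X=(X_v)$ is obtained by applying one fixed measurable map to the labeled and marked subtree at each vertex $v$. For an assignment $x$ of values to vertices, let $S_v(x)$ be the list that records, for each branch of $v$, its type and the values of $x$ at its $k-1$ children.

\begin{prop}\label{prop:messages}
For every $\eta>0$, there are a channel $V\succeq W$ with a finite output set $\cY$ and a vertex function $X$ with values in a finite set $\cX$ such that the following hold.
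\begin{enumerate}[label=(\alph*)]
\item Some function $Y_\rho$ of $X_\rho$ has conditional law $V_i$ given $\sig_\rho=i$, for every $i$.
\item $H\big(X_\rho\given S_\rho(X),\omega_\rho\big)\leq\eta$.
\end{enumerate}
\end{prop}

Rounding $h$ does not suffice. However fine the grid, the rounded messages of the children may leave a constant amount of uncertainty about the rounded message of the parent. We also have no stability estimate for belief propagation in this generality. In Section \ref{sec:tree} we avoid both difficulties by choosing messages of minimal norm in a decreasing sequence of convex sets. The problem is related to endogeny of recursive tree processes \cite{AB05}.

\subsection{Counting solutions on the oriented graph}
Let $d_n\to d$ and let $G^+$ have degree $kd_n$. Choose heads as above, list the clauses headed by each vertex in random order, and call the result $\vec G$. By Poisson splitting, given $\sig$ the lists of different vertices are independent. The list of $v$ is a Poisson process of branches $(b,u)\in\cB\times[n]^{k-1}$ with intensity
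\begin{equation}\label{eq:oriented}
d_n\phi_b(\sig_v,\sig_u)/n^{k-1}.
\end{equation}
We attach marks $\omega_v,\omega'_v$ to the vertices and define $S_v(x)$ as on the tree.

\begin{lemma}\label{lem:count}
Let $\cX$ be finite, and let $\kappa(\cdot\given S,\omega)$ be any probability kernel from lists and marks to $\cX$. Then
\[
Z:=\sum_{x\in\cX^n}\prod_{v=1}^n\kappa\big(x_v\given S_v(x),\omega_v\big)\qquad\text{satisfies}\qquad\E Z\leq(n+1)^{q|\cX|}.
\]
\end{lemma}

For a deterministic rule $\kappa$, $Z$ is the number of self-consistent assignments. The lemma is a planted version of the observation that a random Boolean network has one fixed point on average (see e.g.\ \cite{ST03}). First moment counts of local configurations also underlie the entropy inequalities of \cite{Bow10,BS18}. Together with Proposition \ref{prop:messages}, the lemma shows that the messages are cheap to communicate.

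\begin{prop}\label{prop:advice}
Let $G^+$ have degree $kd_n$ with $d_n\to d$, and let $\eta\in(0,\frac12)$. There are a channel $V\succeq W$ with a finite output set $\cY$ and random vectors $J\in\cY^n$, generated from $(\sig,G^+)$ and independent randomness, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\limsup_{n}\frac1nI(\sig;J\given G)\leq4\eta$.
\item The empirical law of $(\sig_v,J_v)_{v\leq n}$ converges in probability to a deterministic law, which is within total variation distance $\eta$ of $(\pi_iV_i(y))_{i,y}$.
\end{enumerate}
\end{prop}

\subsection{Removing the advice}
Now let $G^+$ have degree $D$. Fix $\alpha\in(0,1)$, put $n_0=\lfloor\alpha n\rfloor$, and call $[n_0]$ the \textit{core}. Let $\sig^0$, $G_0^+$ and $G_0$ be the restrictions of $\sig$, $G^+$ and $G$ to the core. For $v>n_0$, the \textit{star} $N_v$ is the randomly ordered list of the clauses of $G^+$ that have $v$ in one position and core vertices in the others.

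\begin{prop}\label{prop:remove}
Let $J$ be a finite-valued random variable generated from $(\sig^0,G_0^+)$ and independent randomness, and suppose that $I(\sig^0;J\given G_0)=o(n)$. If $L_n\to\infty$ and $L_n<n$, then for every score $f$,
\[
\val_f(\sig_n\given N_n,J)\leq\val_f(\sig_n\given G,\sig_1,\dots,\sig_{L_n})+o(1).
\]
\end{prop}

There are linearly many stars, so by the chain rule $J$ does not help to predict a typical one from the earlier ones. We show that advice which helps to predict the \textit{label} of an outside vertex must also help to predict its star. It is enough to look at stars with exactly two clauses, whose law is given by a positive semidefinite kernel. The proofs of Propositions \ref{prop:advice} and \ref{prop:remove} are in Sections \ref{sec:count} and \ref{sec:remove}. We deduce Theorem \ref{thm:factor} in Section \ref{sec:main} and prove Theorem \ref{thm:sharp} in Section \ref{sec:sharp}.

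\textbf{Notations:} $H$ and $I$ denote entropy and mutual information, with natural logarithms. We write $\avg$ for the uniform average over a finite set, and $B=\max_{b,i,s}\phi_b(i,s)$. We use the standard fact that, for fixed $r$, the labeled depth-$r$ neighborhoods of finitely many given vertices converge in total variation to independent copies of the first $r$ levels of the tree. It holds for $G^+$ of degree $D$ with the tree of degree $D$, and for outgoing neighborhoods in $\vec G$ with the tree of degree $d$. In both cases it follows by breadth-first exploration, since the empirical law of the labels tends to $\pi$ and a vertex is met twice with probability $o(1)$.

\section{Construction of the messages}\label{sec:tree}
In this section we prove Proposition \ref{prop:messages}. We use two operations on channels. On input $i$, the channel $\BP(V)$ generates the branches of a vertex with label $i$ in the tree of degree $d$, and replaces the label of each child by an independent output of $V$. For $\delta\in(0,1)$, the channel $V^\delta$ returns an output of $V$ together with an independent symbol, which is the input with probability $\delta$ and an erasure $*$ otherwise. Both operations preserve the order $\succeq$.

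\subsection{A finite channel that reproduces itself}

\begin{lemma}\label{lem:W}
We have $\BP(W)\succeq W$. Moreover, there are a probability vector $p^*$ with positive entries and a constant $c>0$ such that $W_i(\{p^*\})\geq c$ for all $i$.
\end{lemma}
\begin{proof}
Let $h^r_u$ and $h_u$ be the posteriors computed in the subtree at $u$. By Bayes' rule,
\begin{equation}\label{eq:BP}
h^{r+1}_\rho(i)\ \propto\ \pi_ie^{-d\beta_i}\prod_{(b,u)}\ \sum_{s\in[q]^{k-1}}\phi_b(i,s)\prod_{l=1}^{k-1}h^r_{u_l}(s_l),
\end{equation}
where $(b,u)$ runs over the branches of the root. The limit $h_u$ is a conditional law of $\sig_u$, so $h_u(\sig_u)>0$ almost surely. Hence the term of the normalizing constant that corresponds to the true labels has a positive limit, and \eqref{eq:BP} holds with $h$ in place of $h^r$ and $h^{r+1}$. Thus $h_\rho$ is a function of $S_\rho(h)$, which is an output of $\BP(W)$. This proves the first claim. Given $\sig_\rho=i$, the root has no branches with probability $e^{-d\beta_i}$. In that case $h=p^*$, where $p^*_j\propto\pi_je^{-d\beta_j}$.
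\end{proof}

The next lemma shows that revealing the label with a small probability makes up for a sufficiently fine rounding. Placing a channel between finite approximations in the order $\succeq$ is a familiar device in coding theory \cite{TV13}.

\begin{lemma}\label{lem:finite}
For every $\delta\in(0,1)$, there is a channel $V$ with finitely many outputs such that
\[
V\succeq W\qquad\text{and}\qquad\BP(V)^\delta\succeq V.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $h$. Since $\P(\sig_\rho=i\given h)=h(i)$, we have $W_i(dp)=(p_i/\pi_i)\,\mu(dp)$. The sets $E_\tau=\{p:0<p_j<\tau\text{ for some }j\}$ decrease to the empty set as $\tau\downarrow0$. Fix $\tau$ such that $p^*\notin E_\tau$ and $W_i(E_\tau)\leq\delta c$ for all $i$. Partition the simplex into $E_\tau$, $\{p^*\}$ and finitely many \textit{regular} Borel cells, so that any two points $p,p'$ of a regular cell satisfy $(1-\delta)p'\leq p$ in every coordinate. This is possible because outside $E_\tau$ every coordinate lies in $\{0\}\cup[\tau,1]$. Let $V$ be obtained from $W^\delta$ by replacing $p$ with the cell that contains it. Then $W^\delta\succeq V$.

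We now simulate $W$ from $V$. Suppose that the extra symbol is an erasure. If the cell is $E_\tau$, we output $p^*$. If it is any other cell $C$, we output a sample from $\mu(\cdot\given C)$. On input $i$, this produces a measure $W'_i$ of total mass $1-\delta$, and we claim that $W'_i\leq W_i$. The measure $W_i'$ vanishes on $E_\tau$. At a point $p$ of a regular cell $C$ with $\mu(C)>0$, its density with respect to $\mu$ is
\[
(1-\delta)\frac{W_i(C)}{\mu(C)}=(1-\delta)\int\frac{p'_i}{\pi_i}\,\mu(dp'\given C)\leq\frac{p_i}{\pi_i}.
\]
Finally, $W'_i(\{p^*\})\leq(1-\delta)\big(W_i(\{p^*\})+\delta c\big)\leq W_i(\{p^*\})$, which proves the claim. When the extra symbol reveals the input $i$, we output a sample from the probability measure $(W_i-W'_i)/\delta$. The overall output has law $W_i$, so $V\succeq W$. By Lemma \ref{lem:W},
\[
\BP(V)^\delta\succeq\BP(W)^\delta\succeq W^\delta\succeq V.\qedhere
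\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:messages}}
Let $P_v=\sig_v$ if $\omega'_v\leq\delta$, and $P_v=*$ otherwise. Fix $\delta$ so small that $H(P_\rho)\leq\eta/3$, and let $V$ be the channel from Lemma \ref{lem:finite}. Order its output set $\cY$. For a probability vector $\theta$ on $\cY$, let $\draw(\theta,\omega)$ be its quantile function evaluated at $\omega$. For uniform $\omega$ this has law $\theta$, and
\begin{equation}\label{eq:draw}
\P\big(\draw(\theta,\omega)\neq\draw(\theta',\omega)\big)\leq|\cY|\,\|\theta-\theta'\|_1.
\end{equation}

We construct vertex functions $Y^0,Y^1,\dots$ such that each $Y^m_\rho$ has conditional law $V_i$ given $\sig_\rho=i$. Start with $Y^0_v=\draw(V_{\sig_v},\omega_v)$. Given $Y^{m-1}$, define the $\sigma$-algebra
\[
\cG_m=\sigma\Big(T,\ (P_u)_{u\in T},\ (\omega_u,Y^{m-1}_u)_{u\neq\rho}\Big).
\]
Let $\cK_m$ be the set of $\cG_m$-measurable random probability vectors $\theta$ on $\cY$ with
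\[
\E[\theta\given\sig_\rho=i]=V_i\qquad\text{for all }i\in[q].
\]
This is a closed convex subset of the Hilbert space of square-integrable random vectors in $\R^{\cY}$. It is also nonempty. Indeed, the subtrees at the children of the root are conditionally independent given their labels, so $(S_\rho(Y^{m-1}),P_\rho)$ is an output of $\BP(V)^\delta$ on input $\sig_\rho$. The kernel that realizes $\BP(V)^\delta\succeq V$, evaluated at this output, belongs to $\cK_m$.

Let $\theta^m$ be the element of $\cK_m$ of minimal norm, and put $Y^m_\rho=\draw(\theta^m,\omega_\rho)$. Since $\omega_\rho$ is independent of $(\cG_m,\sig_\rho)$, the variable $Y^m_\rho$ has the required conditional law. Write $\theta^m$ as a measurable function of the variables that generate $\cG_m$, and define $Y^m_v$ by applying the same recipe to the subtree at $v$.

The key observation is that the $\sigma$-algebras decrease. For $u\neq\rho$, the variable $Y^m_u$ is a function of the subtree of $T$ at $u$ and of the values of $P$, $\omega$ and $Y^{m-1}$ on it. All of these are $\cG_m$-measurable. Hence $\cG_{m+1}\subset\cG_m$ and $\cK_{m+1}\subset\cK_m$. As $\theta^m$ is the projection of the origin onto $\cK_m$ and $\theta^{m+1}\in\cK_m$, we get
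\[
\E\|\theta^{m+1}-\theta^m\|_2^2\leq\E\|\theta^{m+1}\|_2^2-\E\|\theta^m\|_2^2.
\]
The right-hand sides sum to at most $1$, so the left-hand side tends to zero. By \eqref{eq:draw}, $\P(Y^m_\rho\neq Y^{m+1}_\rho)\to0$. The set $\cY$ does not depend on $m$, so by Fano's inequality we can fix $m$ with $H(Y^m_\rho\given Y^{m+1}_\rho)\leq\eta/3$. Put $Y=Y^m$, which has the law required in (a). Since $Y^{m+1}_\rho$ is determined by $\cG_{m+1}$ and $\omega_\rho$,
\begin{equation}\label{eq:descendants}
H(Y_\rho\given\cG_{m+1},\omega_\rho)\leq\eta/3.
\end{equation}

It remains to replace all descendants by children. For an integer $K$, let $X_v$ be the subtree of $T$ at $v$, cut at depth $K$, in which every vertex keeps only its first $K$ branches. We decorate each retained vertex $u$, including $v$, with $(Y_u,P_u,\lfloor2^K\omega_u\rfloor)$. Then $X$ is a vertex function with finitely many values, and $Y_\rho$ is a function of $X_\rho$. In turn, $X_\rho$ is a function of $(Y_\rho,P_\rho,\omega_\rho,S_\rho(X))$, so
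\[
H\big(X_\rho\given S_\rho(X),\omega_\rho\big)\leq H(P_\rho)+H\big(Y_\rho\given P_\rho,S_\rho(X),\omega_\rho\big).
\]
As $K\to\infty$, the $\sigma$-algebras generated by $(P_\rho,S_\rho(X))$ increase and together generate $\cG_{m+1}$. By martingale convergence and \eqref{eq:descendants}, the last term is at most $2\eta/3$ for large $K$. This proves (b).\qed

\section{Compression of the distant labels}\label{sec:count}
In this section we prove Lemma \ref{lem:count} and Proposition \ref{prop:advice}.

\begin{proof}[Proof of Lemma \ref{lem:count}]
Condition on $\sig$. Fix $x\in\cX^n$, and let $\nu$ be the empirical law of $(\sig_u,x_u)_{u\leq n}$. The pairs $(S_v(x),\omega_v)$ are independent over $v$. By \eqref{eq:oriented}, $S_v(x)$ is a randomly ordered Poisson process on $\cB\times\cX^{k-1}$ whose intensity at $(b,y)$ is
\[
d_n\sum_{s\in[q]^{k-1}}\phi_b(\sig_v,s)\prod_{l=1}^{k-1}\nu(s_l,y_l).
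\]
Its law depends only on $\sig_v$ and $\nu$. Hence $\E[\kappa(\cdot\given S_v(x),\omega_v)\given\sig]$ is a probability vector on $\cX$ that we may denote by $p_\nu(\cdot\given\sig_v)$. Grouping the assignments by their empirical law gives
\[
\E[Z\given\sig]=\sum_\nu\ \sum_{x\text{ with empirical law }\nu}\ \prod_{v=1}^np_\nu(x_v\given\sig_v)\leq\sum_\nu\sum_{x\in\cX^n}\prod_{v=1}^np_\nu(x_v\given\sig_v)=\sum_\nu1.
\]
There are at most $(n+1)^{q|\cX|}$ empirical laws.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:advice}]
Take $V$ and $X$ from Proposition \ref{prop:messages}. Let $\kappa_0$ be a version of the conditional law of $X_\rho$ given $(S_\rho(X),\omega_\rho)$, defined for all lists and marks, and put $\kappa=(1-\eta)\kappa_0+\eta/|\cX|$. Then $\log(1/\kappa)$ is bounded, and
\[
\E\log\frac1{\kappa(X_\rho\given S_\rho(X),\omega_\rho)}\leq\eta+\log\frac1{1-\eta}\leq3\eta.
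\]
By martingale convergence, $X_\rho$ is a limit in probability of $\cX$-valued functions of the first $r$ levels of the labeled and marked tree, as $r\to\infty$. The corresponding vertex functions agree with $X$ at the root and at all of its children with probability tending to one. We can therefore fix $r$ and a vertex function $X'$ depending on $r$ levels such that
\begin{equation}\label{eq:local}
\P(X'_\rho\neq X_\rho)\leq\eta,\qquad\E\log\frac1{\kappa(X'_\rho\given S_\rho(X'),\omega_\rho)}\leq4\eta.
\end{equation}

On $\vec G$, define $X'_v$ by applying the same rule to the outgoing neighborhood of $v$, unfolded into a tree. Let $J_v$ be the image of $X'_v$ under the map $\cX\to\cY$ of Proposition \ref{prop:messages}(a). By local convergence at two vertices and Chebyshev's inequality, the empirical law of $(\sig_v,J_v)$ converges in probability to the corresponding law on the tree. Together with \eqref{eq:local}, this proves (b).

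Write $\omega=(\omega_v)_{v\leq n}$. Given $(\vec G,\omega)$, the weights $Z^{-1}\prod_v\kappa(x_v\given S_v(x),\omega_v)$ form a probability distribution on $\cX^n$. Entropy is at most cross-entropy, so
\begin{equation}\label{eq:entropy}
H(X'\given\vec G,\omega)\leq\E\log Z+\sum_{v=1}^n\E\log\frac1{\kappa(X'_v\given S_v(X'),\omega_v)}\leq q|\cX|\log(n+1)+(4\eta+o(1))n.
\end{equation}
Here we used Jensen's inequality and Lemma \ref{lem:count} for the first term, and local convergence and \eqref{eq:local} for the sum.

The expected number of clauses deleted in passing from $G^+$ to $G$ is $O(1)$. Each of them is described by $O(\log n)$ bits, so $H(G^+\given G)=O(\log n)$. Also, $(\vec G,\omega)$ is independent of $\sig$ given $G^+$. By the chain rule,
\[
I(\sig;J\given G)\leq I(\sig;G^+\given G)+I(\sig;\vec G,\omega\given G^+)+I(\sig;X'\given\vec G,\omega)\leq O(\log n)+H(X'\given\vec G,\omega).
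\]
Now (a) follows from \eqref{eq:entropy}.
\end{proof}

\section{Replacing sublinear advice by additional vertices}\label{sec:remove}
In this section we prove Proposition \ref{prop:remove}. Let $\cC=\cB\times[n_0]^{k-1}$. For $c=(b,u)\in\cC$, define $\xi_c\in[0,B]^q$ by $\xi_c(i)=\phi_b(i,\sig_u)$. We regard each star as a list of elements of $\cC$.

Given $\sig^0$, the pairs $(\sig_v,N_v)$ for $v>n_0$ are i.i.d.\ and independent of $(G_0,J)$. For a list $\mathbf c=(c_1,\dots,c_j)$,
\begin{equation}\label{eq:star}
\P(\sig_v=i,\,N_v=\mathbf c\given\sig^0)=\pi_ie^{-\Lambda_i}\,\frac1{j!}\Big(\frac{\gamma_n}{|\cC|}\Big)^j\prod_{l=1}^j\xi_{c_l}(i),
\end{equation}
where $\gamma_n=D|\cC|/n^{k-1}$ and $\Lambda_i=\gamma_n\avg_c\xi_c(i)$. The numbers $\gamma_n$ converge to a constant $\gamma>0$. By the law of large numbers, $\pi_ie^{-\Lambda_i}$ converges in probability to a constant $w_i>0$.

Let $\bar N_v$ be the part of $N_v$ that survives in $G$. It is a function of $N_v$, and $\P(\bar N_v\neq N_v)=o(1)$.

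\subsection{Choice of the observations}
For a $\sigma$-algebra $\cH$, put
\[
\cov(\cH)=\E\avg_{c,c'}\sum_{i=1}^q\Cov\big(\xi_c(i),\xi_{c'}(i)\given\cH\big)^2.
\]
To make this small we use the pinning argument of \cite{Mon08,RT12}; see also \cite{CKPZ18}. Let $c^1,c^2,\dots$ be uniform elements of $\cC$, independent of each other and of everything else. Let $\cF_{s,t}$ be generated by $G_0$, by $c^1,\dots,c^s$ and the labels of their vertices, and by the stars $\bar N_v$ with $n_0<v\leq n_0+t$. Let $\cF'_{s,t}$ be generated by $\cF_{s,t}$ and $J$.

\begin{lemma}\label{lem:choice}
There are $s<\lfloor L_n/(k-1)\rfloor$ and $t<n-n_0$ such that $\cF=\cF_{s,t}$ and $\cF'=\cF'_{s,t}$ satisfy
\[
I(J;\bar N_n\given\cF)+\cov(\cF)+\cov(\cF')=o(1).
\]
\end{lemma}
\begin{proof}
Fix $s$. The revealed labels and the stars are independent of $J$ given $(\sig^0,G_0)$. By the symmetry between outside vertices and the chain rule,
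\[
\sum_{t=0}^{n-n_0-1}I(J;\bar N_n\given\cF_{s,t})=\sum_{t=0}^{n-n_0-1}I(J;\bar N_{n_0+t+1}\given\cF_{s,t})\leq I(J;\sig^0\given G_0)=o(n).
\]
Next fix $t$, and let $\cH_s$ be either $\cF_{s,t}$ or $\cF'_{s,t}$. Passing from $s$ to $s+1$ reveals $\xi_{c'}$ for a uniform $c'$. Linear regression on $\xi_{c'}(i)$ already lowers the conditional variance of $\xi_c(i)$ by at least $\Cov(\xi_c(i),\xi_{c'}(i)\given\cH_s)^2/B^2$. Therefore the quantity $\E\avg_c\sum_i\Var(\xi_c(i)\given\cH_s)$, which lies in $[0,qB^2]$, drops by at least $\cov(\cH_s)/B^2$. It follows that $\sum_s\cov(\cH_s)\leq qB^4$. Since $L_n\to\infty$ and $n-n_0\geq(1-\alpha)n$, the expression in the lemma has average $o(1)$ over the allowed pairs $(s,t)$.
\end{proof}

Fix this choice. Since $t<n-n_0$, the pair $(\sig_n,N_n)$ is independent of $\cF'$ given $\sig^0$. Put $\ell_c=\E[\xi_c\given\cF]$ and $\ell'_c=\E[\xi_c\given\cF']$. Define a random measure on labels and lists by
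\begin{equation}\label{eq:Pi}
\Pi(i,\mathbf c)=w_i\,\frac1{j!}\Big(\frac{\gamma}{|\cC|}\Big)^j\prod_{l=1}^j\ell_{c_l}(i),
\end{equation}
and define $\Pi'$ in the same way from $\ell'$.

\begin{lemma}\label{lem:factorize}
We have $\E\|\P((\sig_n,N_n)=\cdot\given\cF)-\Pi\|_1=o(1)$. The same holds for $\cF'$ and $\Pi'$.
\end{lemma}
\begin{proof}
The two cases are identical, so we consider $\cF$. The conditional law of $(\sig_n,N_n)$ is the conditional expectation of \eqref{eq:star}. In both \eqref{eq:star} and \eqref{eq:Pi}, the lists of length $j$ have total mass at most $C^j/j!$ for a constant $C$. It therefore suffices to treat each fixed $j$. Replacing $\gamma_n$ by $\gamma$ and $\pi_ie^{-\Lambda_i}$ by $w_i$ costs $o(1)$. Write $\xi_c=\ell_c+\zeta_c$ and expand the product. It remains to show that, for each $i$ and each fixed $m\geq1$,
\begin{equation}\label{eq:multi}
\E\avg_{c_1,\dots,c_m}\bigg(\E\Big[\prod_{l=1}^m\zeta_{c_l}(i)\,\Big|\,\cF\Big]\bigg)^2=o(1).
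\end{equation}
This is the usual passage from pairs to tuples (compare \cite{BC16}). For $m=1$ the left-hand side is zero. In general it equals $\E R^m$, where $R=\avg_c\zeta_c(i)\tilde\zeta_c(i)$ and $\tilde\zeta$ is a conditionally independent copy of $\zeta$ given $\cF$. Since $|R|\leq B^2$ and $\E R^2\leq\cov(\cF)=o(1)$, we obtain \eqref{eq:multi} for $m\geq2$.
\end{proof}

\subsection{Stars with two clauses}

\begin{lemma}\label{lem:close}
We have $\E\avg_c\|\ell'_c-\ell_c\|_2^2=o(1)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:choice} and Pinsker's inequality, the conditional laws of $\bar N_n$ given $\cF$ and given $\cF'$ are $o(1)$ apart in expected total variation. The same then holds for $N_n$. Equip $\R^q$ with the inner product $\langle x,y\rangle=\sum_iw_ix_iy_i$. Applying Lemma \ref{lem:factorize} to lists of length two and summing over the label gives
\begin{equation}\label{eq:pairs}
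\E\avg_{c,c'}\big|\langle\ell'_c,\ell'_{c'}\rangle-\langle\ell_c,\ell_{c'}\rangle\big|=o(1).
\end{equation}
Write $x\otimes x$ for the operator $y\mapsto\langle x,y\rangle x$, and consider the positive semidefinite operators
\[
\Gamma=\avg_c\ell_c\otimes\ell_c,\qquad\Gamma'=\avg_c\ell'_c\otimes\ell'_c,\qquad\Theta=\E\Big[\avg_c(\ell'_c-\ell_c)\otimes(\ell'_c-\ell_c)\,\Big|\,\cF\Big].
\]
The Hilbert-Schmidt norm satisfies $\|\Gamma\|^2=\avg_{c,c'}\langle\ell_c,\ell_{c'}\rangle^2$, and similarly for $\Gamma'$. All the vectors are bounded, so \eqref{eq:pairs} gives $\E\|\Gamma'\|^2=\E\|\Gamma\|^2+o(1)$.

On the other hand, $\E[\ell'_c\given\cF]=\ell_c$, and hence $\E[\Gamma'\given\cF]=\Gamma+\Theta$. By Jensen's inequality and $\tr(\Gamma\Theta)\geq0$,
\[
\E\|\Gamma'\|^2\geq\E\|\Gamma+\Theta\|^2\geq\E\|\Gamma\|^2+\E\|\Theta\|^2.
\]
Thus $\E\|\Theta\|^2=o(1)$. The dimension $q$ is fixed, so $\E\tr\Theta=o(1)$. This is the claim, because every $w_i$ is positive.
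\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:remove}]
By Lemma \ref{lem:close} and \eqref{eq:Pi}, $\E\|\Pi-\Pi'\|_1=o(1)$. By Lemma \ref{lem:factorize}, the conditional laws of the pair $(\sig_n,N_n)$ given $\cF$ and given $\cF'$ are then $o(1)$ apart in expected total variation. For $\cH\in\{\cF,\cF'\}$,
\[
\val_f(\sig_n\given N_n,\cH)=\E\sum_{\mathbf c}\max_{z}\sum_if(i,z)\,\P(\sig_n=i,\,N_n=\mathbf c\given\cH),
\]
and the sum over $\mathbf c$ is a Lipschitz function of the conditional law. Therefore
\[
\val_f(\sig_n\given N_n,J)\leq\val_f(\sig_n\given N_n,\cF')=\val_f(\sig_n\given N_n,\cF)+o(1)=\val_f(\sig_n\given\bar N_n,\cF)+o(1).
\]
The last observation can be generated from $G$ and the labels on an independent random set of at most $L_n$ core vertices. The model is invariant under permutations of $[n-1]$, so its value is at most $\val_f(\sig_n\given G,\sig_1,\dots,\sig_{L_n})$.
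\end{proof}

\section{From reconstruction to detection}\label{sec:main}
In this section we prove Theorem \ref{thm:factor}. Fix $D>kd$, and abbreviate
\[
a_f(n,L)=\val_f(\sig_n\given G,\sig_1,\dots,\sig_L).
\]

\subsection{Proof of Theorem \ref{thm:factor}(a)}
We start with the lower bound. Choose $\alpha\in(0,1)$ with $D\alpha^{k-1}=kd$. The core $G_0^+$ is a copy of the model on $n_0$ vertices with degree $D(n_0/n)^{k-1}\to kd$. For $\eta\in(0,\frac12)$, let $V$ and $J$ be given by Proposition \ref{prop:advice} applied to the core. Let $\nu$ be the limiting empirical law of $(\sig_u,J_u)$.

Keep each clause of $N_n$ with probability $1/k$, and replace each of its core vertices $u$ by $J_u$. Given $\sig_n=i$, the resulting list converges in total variation to a Poisson process on $\cB\times\cY^{k-1}$ whose intensity at $(b,y)$ is
\[
d\sum_s\phi_b(i,s)\prod_{l=1}^{k-1}\nu(s_l,y_l).
\]
If $\nu(j,\cdot)$ were equal to $\pi_jV_j$ for all $j$, this would be an output of $\BP(V)$. The two intensities differ by at most $2(k-1)d|\cB|B\eta$ in $\ell^1$, which also bounds the total variation distance between the two processes. Since $\BP(V)\succeq\BP(W)\succeq W$, we obtain
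\[
\liminf_{n\to\infty}\val_f(\sig_n\given N_n,J)\geq\tree_f(d)-C\eta,
\]
where $C$ depends only on the model, $d$ and $f$.

Letting $\eta\to0$ slowly enough with $n$, we get advice $J$ with $I(\sig^0;J\given G_0)=o(n)$ and $\val_f(\sig_n\given N_n,J)\geq\tree_f(d)-o(1)$. By Proposition \ref{prop:remove},
\begin{equation}\label{eq:growing}
\liminf_{n\to\infty}a_f(n,L_n)\geq\tree_f(d)\qquad\text{whenever }L_n\to\infty\text{ and }L_n<n.
\end{equation}
Suppose that $\liminf_na_f(n,L)<\tree_f(d)-\eps$ for every constant $L$. Then there is an increasing sequence $n(L)>L$ with $a_f(n(L),L)<\tree_f(d)-\eps$. Taking $L_n=L$ for $n(L)\leq n<n(L+1)$ contradicts \eqref{eq:growing}. This proves the lower bound.

The upper bound follows the argument of \cite{MNS15}, which is short in the Poisson model. Fix $L$ and $r\geq1$, and let $A$ be the set of vertices at distance less than $r$ from $n$ in $G^+$. Its size is bounded in probability, and it avoids $[L]$ with probability $1-o(1)$. So, up to an error $o(1)$, the value can only increase if we reveal $G^+$ and all labels outside $A$. The posterior of the labels on $A$ is then proportional to
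\[
e^{-\Lambda(\sig)}\prod_{u\in A}\pi_{\sig_u}\prod_{(a,v_1,\dots,v_k)\text{ meeting }A}\psi_a(\sig_{v_1},\dots,\sig_{v_k}),
\]
where $\Lambda(\sig)$ is the expected number of clauses given $\sig$. Now $\Lambda(\sig)/n$ is a fixed polynomial in the empirical law of the labels, and by \eqref{eq:phi} its gradient at $\pi$ is $(D\beta_i)_{i\leq q}$. As a function of the labels on $A$, the quantity $\Lambda(\sig)$ is therefore a constant plus $D\sum_{u\in A}\beta_{\sig_u}$, up to an error that tends to zero in probability. Without this error, the display is the posterior on the tree of degree $D$ given $T$ and $\sig(r)$. By local convergence, $\limsup_na_f(n,L)\leq\val_f(\sig_\rho\given T,\sig(r))$ on that tree. Letting $r\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:factor}(b)}
We use the following observation, which appears for the symmetric model in \cite{MSS22}.

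\begin{lemma}\label{lem:twopoint}
If $\E|\P(\sig_n=i\given G,\sig_1)-\pi_i|\to0$ for every $i$, then detection is impossible.
\end{lemma}
\begin{proof}
Let $g_v=\one(\sig_v=i)-\pi_i$. The output $U$ of any estimator is independent of $\sig$ given $G$. By the symmetry between vertices,
\[
\E\Big(\sum_{v\in U}g_v\Big)^2\leq n+n^2\,\E\big|\E[g_1g_n\given G]\big|\leq n+n^2\,\E\big|\E[g_n\given G,\sig_1]\big|=o(n^2).\qedhere
\]
\end{proof}

For $i\in[q]$, consider the score $f_i(j,z)=z(\one(j=i)-\pi_i)$ with $z\in\{0,1\}$. It satisfies
\[
\val_{f_i}(\sig\given O)=\tfrac12\,\E|\P(\sig=i\given O)-\pi_i|.
\]
If there is no reconstruction at some degree, then $\tree_{f_i}$ vanishes at that degree for all $i$. The upper bound in (a), which we proved for every $L$, and Lemma \ref{lem:twopoint} show that detection is impossible there. Hence $\drec\leq\ddet$.

Now suppose that there is reconstruction at degree $d$, and choose $i$ with $c=\tree_{f_i}(d)>0$. By (a), there is a constant $L$ with $a_{f_i}(n,L)\geq c/2$ for all large $n$. By symmetry, for each $v>L$ there is a rule $z_v(G,\sig_1,\dots,\sig_L)\in\{0,1\}$ with expected score at least $c/2$. Our estimator draws $\tau\in[q]^L$ uniformly at random and returns $U=\{v>L:z_v(G,\tau)=1\}$. The event that $\tau=(\sig_1,\dots,\sig_L)$ has probability $q^{-L}$ and is independent of $(\sig,G)$. Restricting to this event gives
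\[
\frac1n\,\E\Big|\sum_{v\in U}\big(\one(\sig_v=i)-\pi_i\big)\Big|\geq q^{-L}\cdot\frac{n-L}{n}\cdot\frac c2
\]
for all large $n$. Thus detection is possible at degree $D$. Since $D>kd$ was arbitrary, $\ddet\leq k\,\drec$.\qed

\section{Optimality of the constants}\label{sec:sharp}
In this section we prove Theorem \ref{thm:sharp}. In view of Theorems \ref{thm:threshold} and \ref{thm:factor}, it suffices to bound $\drec$ from above and $\ddet$ from below. Fix $\eps\in(0,1)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
We use the standard freezing argument, as in \cite{MP03}. Call every vertex $0$-frozen. Call a vertex $(r+1)$-frozen if each of the other $q-1$ labels appears on an $r$-frozen child. The label of an $r$-frozen root is determined by $T$ and $\sig(r)$. The probability $p_r$ that the root is $r$-frozen satisfies
\[
p_{r+1}=\big(1-e^{-dp_r/(q-1)}\big)^{q-1}.
\]
Let $d=(1+\eps)(q-1)\log q$ and $p=\frac{1+\eps/2}{1+\eps}$. If $p_r\geq p$, then $p_{r+1}\geq1-q^{-\eps/2}$, which is at least $p$ for large $q$. So there is reconstruction, and $\drec\leq(1+o(1))q\log q$.

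Banks, Moore, Neeman and Netrapalli \cite{BMNN16} proved that detection in the symmetric model is impossible when $d<\frac{2\log(q-1)}{(q-1)\la^2}$. For $\la=-\frac1{q-1}$ this gives $\ddet\geq2(q-1)\log(q-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $M$ be large, let $q=2^M$, and let $\pi$ be uniform on $\F_2^M$. A type $a=(a_1,\dots,a_k,z)$ consists of $k$ nonzero vectors in $\F_2^M$ and a bit $z$. Its weight is
\[
\psi_a(s_1,\dots,s_k)=(q-1)^{-k}\,\one\big(a_1\cdot s_1+\dots+a_k\cdot s_k=z\big).
\]
Thus $G^+$ is a system of $\mathsf{Poi}(dn/k)$ linear equations satisfied by $\sig$. Their vertices and nonzero coefficient vectors are independent and uniform.

First let $d=(1+\eps)M$. Call every vertex of the tree $0$-frozen. Call a vertex $(r+1)$-frozen if its coefficient vectors, in those branches whose children are all $r$-frozen, span $\F_2^M$. Again the label of an $r$-frozen root is determined by $T$ and $\sig(r)$. If $p_r$ is the probability of being $r$-frozen, the number of such branches is $\mathsf{Poi}(dp_r^{k-1})$. By a union bound, $j$ independent nonzero vectors fail to span with probability at most $2^{M-j}$. Choose $p<1$ with $(1+\eps)p^{k-1}\geq1+\eps/2$. For large $M$, the bound $p_r\geq p$ implies $p_{r+1}\geq p$. Hence $\drec\leq(1+\eps)M$.

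Next let $d\leq(1-\eps)kM$. With probability $1-o(1)$ the number $m$ of equations is at most $(1-\eps/2)Mn$, and we condition on such a value of $m$. Given $G^+$, the labels are uniform on the solution space. So $(\sig_1,\sig_n)$ is conditionally uniform unless some set of equations adds up to a nonzero linear form in $\sig_1$ and $\sig_n$ alone. By Lemma \ref{lem:twopoint}, it suffices to show that the expected number of such sets is $o(1)$.

Suppose that such a set has $s$ equations and involves $t$ vertices other than $1$ and $n$. Each of these vertices occurs at least twice, and at least one of $1$ and $n$ occurs, so $ks\geq2t+1$. The coefficients of each of the $t$ vertices must add up to zero. Given the vertices of the equations, these events are independent and have probability at most $1/(q-1)$ each. With $x=(t+2)/n$, the expected number of sets is therefore at most
\begin{equation}\label{eq:cores}
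\sum_{t=0}^{n-2}\binom nt(q-1)^{-t}\sum_{s\geq(2t+1)/k}\binom msx^{ks}.
\end{equation}
We will use the bound $\binom ntx^t\leq(t+2)^t/t!\leq e^{t+2}$.

Suppose first that $y=1/(Mx^{k-1})\geq1$. The inner sum is at most
\[
y^{-(2t+1)/k}(1+yx^k)^m\leq(Mx)^{t+1/2}e^{t+2},
\]
where we used $k\geq2$ and $m\leq Mn$. The $t$-th term of \eqref{eq:cores} is then at most
\[
e^4\Big(\frac{e^2M}{q-1}\Big)^t\sqrt{\frac{M(t+2)}{n}}.
\]
For large fixed $M$, these terms add up to $O(n^{-1/2})$.

In the remaining case $x>1/M$, so $\binom nt\leq e^2(eM)^t$. The function $\log(1+x^2)$ is convex on $[0,1]$, which gives $1+x^k\leq1+x^2\leq2^x$. Hence the inner sum is at most $2^{xm}\leq q^{(1-\eps/2)(t+2)}$, and the $t$-th term of \eqref{eq:cores} is at most
\[
e^2q^2\Big(\frac{eMq^{1-\eps/2}}{q-1}\Big)^t.
\]
For large fixed $M$ the base is less than $\frac12$. Since $t>n/M-2$, these terms add up to $o(1)$. We conclude that $\ddet\geq(1-\eps)kM$ for all large $M$. As $\eps$ was arbitrary, $\ddet/\drec\to k$ as $M\to\infty$.
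\end{proof}

\end{document}
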